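\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mac}{\mathcal}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cone}{cone}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Robustness of Minimum-Volume \\
Nonnegative Matrix Factorization, with a Linear Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum-volume nonnegative matrix factorization (min-vol NMF) estimates a latent simplex from convex combinations of its vertices. Barbarino, Gillis and Saha showed that it is robust to noise under the expanded sufficiently scattered condition, with an error of the order of the square root of the noise level. We give a short and elementary proof of their theorem. The proof yields more: the error is linear in the noise level, and more noise is tolerated. It also covers, and improves, their theorem for near-separable data.
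\end{abstract}

\section{Introduction}

Consider $n$ data points in $\R^m$, stored as the columns of a matrix $X$. In hyperspectral unmixing and in topic modeling, each point is close to a mixture of $r$ unknown basis vectors. In matrix form, $X\approx WH^\top$, where $W\in\R^{m\times r}$ contains the basis vectors and $H\in\R^{n\times r}$ is row stochastic: $H\ge0$ and $He=e$, with $e$ the all-ones vector. Geometrically, the data lie near the simplex whose vertices are the columns of $W$.

\paragraph{Minimum-volume NMF}
Many simplices fit the same data, and min-vol NMF selects a smallest one. Given a tolerance $\ve$, it solves
\begin{equation}\label{eq:minvol}
\min_{W\in\R^{m\times r},\,H\in\R^{n\times r}}\ \vol(W):=\det(W^\top W)
\quad\text{such that}\quad
\|X-WH^\top\|_{1,2}\le\ve,\quad He=e,\quad H\ge0,
\end{equation}
where $\|\cdot\|_{1,2}$ is the largest Euclidean norm of a column. As in~\cite{BGS}, no sign constraint is put on $W$.

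\paragraph{Identifiability and the expanded SSC}
For $p\ge1$, a matrix $H\in\R_+^{n\times r}$ satisfies the \emph{expanded sufficiently scattered condition}, or $p$-SSC~\cite{SBG}, when
\[
\mac C_p^r:=\{x\in\R^r_+ \mid e^\top x\ge p\|x\|\}\ \subseteq\ \cone(H^\top).
\]
The condition weakens as $p$ grows, and $p=1$ is known as separability. Without noise, the $p$-SSC with $p<\sqrt{r-1}$ makes the minimum-volume solution unique up to permutation. This is due to Lin et al.~\cite{Lin}, who phrased the condition in terms of pixel purity, and to Fu et al.~\cite{Fu}.

\paragraph{Robustness to noise}
Barbarino, Gillis and Saha~\cite{BGS} proved that the same condition makes~\eqref{eq:minvol} robust. Their proof, the only one we know of, studies a square matrix linking the computed and the true basis vectors. It computes the dual cone of $\mac C_p^r$, and uses a stability version of the AM--GM inequality to place each row of that matrix inside a translate of the dual cone and outside a ball. It then covers the resulting region by truncated cones and estimates their size. Error bounds are also available in other models: see~\cite{Chen} for a likelihood estimator of topics under another robust scattering condition, and~\cite{Li} for penalized estimators with uniformly sampled data.

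\paragraph{Summary of our main contributions}
We prove the results of~\cite{BGS} without these geometric constructions. Call $p$ \emph{admissible} if $p=1$ or $1<p<\sqrt{r-1}$, and set
\[
q:=\sqrt{r-p^2},\qquad \delta_1:=1,\qquad \delta_p:=\min\{q^2-1,1\}\ \text{ for } p>1 .
\]
Thus $0<\delta_p\le1$, and for $r\ge3$ the last formula also holds at $p=1$. Our setting is that of~\cite{BGS}.

\begin{assumption}\label{ass}
Let $r\ge2$, let $p$ be admissible, and let $\ve>0$. We have $X=W^\#(H^\#)^\top+N^\#$, where
\begin{itemize}
\item $W^\#\in\R^{m\times r}$ has $r$th singular value $\sigma:=\sigma_r(W^\#)>0$,
\item $H^\#\in\R^{n\times r}$ is row stochastic and satisfies the $p$-SSC,
\item $\|N^\#\|_{1,2}\le\ve$.
\end{itemize}
The pair $(W^*,H^*)$ is optimal for~\eqref{eq:minvol}, and $N^*:=X-W^*(H^*)^\top$.
\end{assumption}

Write $\mac P_r$ for the set of $r\times r$ permutation matrices, and $\omega:=\min\{\|W^\#\|_{1,2},\|W^*\|_{1,2}\}$.

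\begin{theorem}\label{th:general}
Under Assumption~\ref{ass}, if $\ve\le\dfrac{\delta_p\,\sigma}{72\,r^2}$, then
\[
\min_{\Pi\in\mac P_r}\|W^\#-W^*\Pi\|_{1,2}\ \le\ 72\,\omega\,\frac{r^2}{\sqrt{\delta_p}}\,\frac{\ve}{\sigma}.
\]
\end{theorem}

The main theorem of~\cite{BGS} follows, with explicit constants.

\begin{corollary}[{\cite[Theorem~1]{BGS}}]\label{cor:BGS}
Under Assumption~\ref{ass}, if
$\ve\le\frac1{72}\big(\min\{q,\sqrt2\}-1\big)^2\dfrac{\sigma}{r^{9/2}}\dfrac{q^2}{p^2}$, then
\[
\min_{\Pi\in\mac P_r}\|W^\#-W^*\Pi\|_{1,2}\ \le\ 9\,\|W^\#\|
\sqrt{\frac{\ve}{\min\{q^2-1,1\}}\,\frac{r^{7/2}}{\sigma}\,\frac{p^2}{q^2}} .
\]
\end{corollary}

Close to separability, the dependence on $r$ is better.

\begin{theorem}\label{th:sep}
Under Assumption~\ref{ass}, if $\ve\le\dfrac{\sigma}{48r}$ and $p\le1+\dfrac1{96r}$, then
\[
\min_{\Pi\in\mac P_r}\|W^\#-W^*\Pi\|_{1,2}\ \le\ 48\,\omega\left(\frac{r}{\sigma}\,\ve+r(p-1)\right).
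\]
\end{theorem}

This contains~\cite[Theorem~2]{BGS}, which has $\|W^*\|\ge\omega$ in place of $\omega$, and $r\sqrt r$ in place of $r$ in the condition on $\ve$ and in the coefficient of $\ve$.

\paragraph{Ideas of the proof}
Two observations shorten the argument. First, a vector $z$ of the dual cone can be located by testing it against a single vector, the projection of $e$ onto $z^\perp$. Second, the noise can be removed from the geometry at the outset: after a slight contraction towards the center of the simplex, an approximate inclusion becomes an exact one.

The other ingredients come from earlier work. The use of the Hadamard and AM--GM inequalities goes back to the noiseless proof of~\cite{Fu}. From~\cite{BGS} we take the plan of showing that a linking matrix is almost a permutation, and the idea of applying the same convex weights to both factorizations. Our contraction $T_t$ has the same form as their matrix $H_p$. The exact inclusion is obtained from R{\aa}dstr\"om's cancellation law~\cite{Rad}. No result of~\cite{BGS,Fu,Lin} is assumed.

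\paragraph{Outline of the paper}
Section~\ref{sec:pssc} contains the geometry, and involves no noise. Section~\ref{sec:sep} turns it into an error bound and proves Theorem~\ref{th:sep}. Section~\ref{sec:general} proves Theorem~\ref{th:general} and Corollary~\ref{cor:BGS}. Three standard facts are recalled, with proofs, in Appendix~\ref{app}.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|A\|_1$ for the largest $\ell_1$ norm of a column of $A$. Then $\|AB\|_{1,2}\le\|A\|\|B\|_{1,2}$ and $\|AB\|_{1,2}\le\|A\|_{1,2}\|B\|_1$. The pseudoinverse of $A$ is $A^\dagger$, the cone generated by its columns is $\cone(A)$, and $e_j$ is the $j$th unit vector. The unit simplex is $\Delta^r:=\{x\in\R^r_+\mid e^\top x=1\}$. Sums of sets are Minkowski sums.

\section{Expanded SSC: geometric properties}\label{sec:pssc}

The cone $\mac C_p^r$ is generated by the convex set
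\[
\mac K_p:=\{x\in\Delta^r\mid\|x\|\le1/p\}.
\]
For admissible $p$, this set contains a ball around the center of the simplex:
\begin{equation}\label{eq:ball}
\frac er+\frac1r\,\mac B\ \subseteq\ \mac K_p,
\qquad\text{where}\quad \mac B:=\{w\in\R^r\mid e^\top w=0,\ \|w\|\le1\}.
\end{equation}
Indeed, for $w\in\mac B$, the vector $(e+w)/r$ lies in $\Delta^r$ and has squared norm at most $\frac1r+\frac1{r^2}\le\frac1{r-1}\le\frac1{p^2}$. In particular, $\mac K_p$ spans $\R^r$.

\subsection{An alternative in the dual space}

A vector of the dual cone either makes a small angle with $e$ or has a large entry. We state this in any dimension $k$, because we need both $k=r$ and $k=r-1$.

\begin{lemma}\label{lem:dual}
Let $1\le p<\sqrt k$, and let $z\in\R^k$ satisfy $z^\top x\ge0$ for all $x\in\mac C_p^k$. Then
\begin{equation}\label{eq:alt}
e^\top z\ge\sqrt{k-p^2}\,\|z\|
\qquad\text{or}\qquad
(e^\top z)\max_j z_j\ge\|z\|^2 .
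\end{equation}
In both cases, $e^\top z\ge\min\{\sqrt{k-p^2},1\}\,\|z\|$.
\end{lemma}

\begin{proof}
We may assume $\|z\|=1$. Since $e\in\mac C_p^k$, we have $s:=e^\top z\ge0$. The vector $x:=e-sz$ satisfies
\[
z^\top x=0\qquad\text{and}\qquad e^\top x=\|x\|^2=k-s^2 .
\]
Suppose that both inequalities in~\eqref{eq:alt} fail. The first failure gives $\|x\|>p$, hence $e^\top x>p\|x\|$. The second says that all entries of $x$ are positive. So $x-\eta z\in\mac C_p^k$ for small $\eta>0$, while $z^\top(x-\eta z)<0$, a contradiction. The last claim follows from $\max_jz_j\le\|z\|$.
\end{proof}

\subsection{A large determinant forces a near-permutation}

Noiseless identifiability rests on the fact that only permutations map $\mac K_p$ into $\Delta^r$ without decreasing volume. Lemma~\ref{lem:dual} makes this quantitative. In dimension $r$, it finds a large entry in each row of the map. In dimension $r-1$, it bounds the remaining entries.

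\begin{lemma}\label{lem:perm}
Let $p$ be admissible, and let $Z\in\R^{r\times r}$ satisfy $Z\mac K_p\subseteq\Delta^r$ and $|\det Z|\ge1-\tau$, where $0\le\tau\le\delta_p/5$. Then $\|Z-\Pi\|_1\le5\tau/\sqrt{\delta_p}$ for some $\Pi\in\mac P_r$.
\end{lemma}

\begin{proof}
In each row $\tilde z_i$ of $Z$, mark one largest entry. Let $m_i$ be its value, let $u_i\in\R^{r-1}$ collect the other entries, and let $s_i:=e^\top\tilde z_i$. Each row is nonzero and has a nonnegative inner product with every vector of $\mac C_p^r$. As $q\ge1$, Lemma~\ref{lem:dual} gives $s_i\ge\|\tilde z_i\|>0$. Since $e^\top Zx=e^\top x$ on the spanning set $\mac K_p$, every column of $Z$ sums to one. Hence $\sum_is_i=r$, and $\prod_is_i\le1$ by AM--GM.

We claim that, for every $i$,
\begin{equation}\label{eq:rows}
s_im_i\ge\|\tilde z_i\|^2
\qquad\text{and}\qquad
s_i-m_i=e^\top u_i\ge\sqrt{\delta_p}\,\|u_i\| .
\end{equation}
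If $p=1$, then $\mac K_p=\Delta^r$, so $Z\ge0$ and both inequalities are clear. Let $p>1$. We have $(1-\tau)^2\ge1-2\delta_p/5>1/(1+\delta_p)\ge1/q^2$, so Hadamard's inequality yields
\[
\frac1q<|\det Z|\le\prod_j\|\tilde z_j\|\le\prod_j\frac{\|\tilde z_j\|}{s_j}\le\frac{\|\tilde z_i\|}{s_i}.
\]
This excludes the first case of~\eqref{eq:alt} for $\tilde z_i$, and the second case is the first inequality in~\eqref{eq:rows}. Next, inserting a zero at the marked position maps $\mac C_p^{r-1}$ into $\mac C_p^r$. So Lemma~\ref{lem:dual} applies to $u_i$ with $k=r-1$, and its last claim is the second inequality in~\eqref{eq:rows}.

By~\eqref{eq:rows} and Hadamard's inequality, the $m_i$ are positive and $\prod_im_i\ge(\det Z)^2\ge(1-\tau)^2$. Therefore $\nu:=\sum_i\|u_i\|$ satisfies
\[
\sqrt{\delta_p}\;\nu\ \le\ \sum_i(1-m_i)\ \le\ -\sum_i\ln m_i\ \le\ -2\ln(1-\tau)\ \le\ \frac{2\tau}{1-\tau}\ \le\ \frac52\,\tau .
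\]
In particular, $\nu\le1/2$. In any column, the absolute values of the unmarked entries add up to at most $\nu$. As the column sums to one, it must contain a marked entry. There are $r$ marks, so each column has exactly one, and its value is within $\nu$ of $1$. The marked positions thus define $\Pi\in\mac P_r$ with $\|Z-\Pi\|_1\le2\nu$.
\end{proof}

\section{Robustness under near-separability}\label{sec:sep}

\subsection{Common steps for Theorems~\ref{th:general} and~\ref{th:sep}}

We use the data only through two facts. First, $(W^\#,H^\#)$ is feasible for~\eqref{eq:minvol}, so $\vol(W^*)\le\vol(W^\#)$. Second,
\begin{equation}\label{eq:match}
\text{for every }x\in\mac K_p\text{, there is }y\in\Delta^r\text{ such that }\|W^*y-W^\#x\|\le2\ve .
\end{equation}
To see this, use the $p$-SSC to write $x=(H^\#)^\top\lambda$ with $\lambda\ge0$. Then $e^\top\lambda=e^\top x=1$, because $H^\#e=e$. So $y:=(H^*)^\top\lambda$ lies in $\Delta^r$, and $W^*y-W^\#x=(N^\#-N^*)\lambda$ has norm at most $2\ve$.

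For $t\in[0,1]$, the matrix
\[
T_t:=(1-t)I+\frac tr\,ee^\top
\]
contracts $\Delta^r$ towards its center. The columns of $T_t-I$ are the vectors $t(e/r-e_j)$, so $\|T_t-I\|_{1,2}\le t$ and $\|T_t-I\|_1\le2t$. The next lemma reduces both theorems to finding a matrix $Z$ that links $W^*$ to $W^\#T_t$.

\begin{lemma}\label{lem:transfer}
Let $W^\#,W^*\in\R^{m\times r}$ be any matrices with $r\ge2$, $\sigma=\sigma_r(W^\#)>0$ and $\vol(W^*)\le\vol(W^\#)$. Suppose that, for some admissible $p$, some $Z\in\R^{r\times r}$ and some $t,\mu\ge0$,
\[
Z\mac K_p\subseteq\Delta^r,\qquad
\|W^*Z-W^\#T_t\|_{1,2}\le\mu\sigma,\qquad
\tau:=r(t+\mu)\le\delta_p/12 .
\]
Then $\|W^\#-W^*\Pi\|_{1,2}\le12\,\omega\tau/\sqrt{\delta_p}$ for some $\Pi\in\mac P_r$.
\end{lemma}

\begin{proof}
The matrix $G:=(W^\#)^\dagger W^*Z-I=(T_t-I)+(W^\#)^\dagger(W^*Z-W^\#T_t)$ satisfies $\|G\|_{1,2}\le t+\mu$. By parts (a) and (b) of Lemma~\ref{lem:standard} in the appendix,
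\[
|\det Z|\ \ge\ \big|\det\big((W^\#)^\dagger W^*\big)\big|\,|\det Z|\ =\ |\det(I+G)|\ \ge\ 1-\tau .
\]
Take $\Pi$ from Lemma~\ref{lem:perm}, and let $\eta:=\|W^\#-W^*\Pi\|_{1,2}$. Both $\|W^\#\|_{1,2}$ and $\|W^*\|_{1,2}$ are at most $\omega+\eta$, and $\sigma\le\|W^\#\|_{1,2}$. The identity
\[
W^\#-W^*\Pi=W^\#(I-T_t)+(W^\#T_t-W^*Z)+W^*(Z-\Pi)
\]
therefore gives
\[
\eta\ \le\ \Big(2t+\mu+\frac{5\tau}{\sqrt{\delta_p}}\Big)(\omega+\eta)
\ \le\ \frac{6\tau}{\sqrt{\delta_p}}(\omega+\eta)
\ \le\ \frac{6\,\omega\tau}{\sqrt{\delta_p}}+\frac\eta2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:sep}}

Let $t:=4(p-1)\in[0,1]$. The columns of $T_t$ lie in $\Delta^r$ and have norm at most
$1-t+t/\sqrt r\le1-t/4=2-p\le1/p$, so they belong to $\mac K_p$. Applying~\eqref{eq:match} to each of them gives a matrix $Z$ with columns in $\Delta^r$ and $\|W^*Z-W^\#T_t\|_{1,2}\le2\ve$. Since $Z\mac K_1\subseteq\Delta^r$, we can use Lemma~\ref{lem:transfer} with $1$ in place of $p$ and with $\mu=2\ve/\sigma$. Here $\tau=4r(p-1)+2r\ve/\sigma\le1/12$, and the error is at most $12\,\omega\tau$, which proves the theorem. \qed

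\section{General robustness under $p$-SSC}\label{sec:general}

For general $p$, the set $\mac K_p$ may stay far from the vertices of $\Delta^r$, so we construct $Z$ differently. By~\eqref{eq:match}, the set $W^\#\mac K_p$ almost fits in the computed simplex. We project that simplex onto the affine hull of the true one, and show that a slightly contracted copy of $W^\#\mac K_p$ fits in the projection exactly.

\subsection{Removing the noise by a contraction}

\begin{lemma}\label{lem:contract}
Under Assumption~\ref{ass}, suppose that $t:=2r\ve/\sigma<1$. Then there is $Z\in\R^{r\times r}$ such that $Z\mac K_p\subseteq\Delta^r$ and $\|W^*Z-W^\#T_t\|_{1,2}\le4r\ve$.
\end{lemma}

\begin{proof}
Project the columns of $W^*$ orthogonally onto the affine hull of the columns of $W^\#$. This gives $W^*=W^\#A+D$, where $e^\top A=e^\top$ and the columns of $D$ are orthogonal to $W^\#w$ whenever $e^\top w=0$. For $x$ and $y$ as in~\eqref{eq:match}, we have $e^\top(Ay-x)=0$, and hence
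\[
\|W^\#(Ay-x)\|^2+\|Dy\|^2=\|W^*y-W^\#x\|^2\le4\ve^2 .
\]
So $x-Ay\in\frac tr\mac B$, and $y$ belongs to the compact convex set $\mac Y:=\{y\in\Delta^r\mid\|Dy\|\le2\ve\}$. Together with~\eqref{eq:ball} and the convexity of $\mac K_p$, this shows that
\[
T_t\mac K_p+\frac tr\,\mac B
\ =\ (1-t)\mac K_p+t\Big(\frac er+\frac1r\,\mac B\Big)
\ \subseteq\ \mac K_p
\ \subseteq\ A\mac Y+\frac tr\,\mac B .
\]
Cancelling the ball, by Lemma~\ref{lem:standard}(c), we get $T_t\mac K_p\subseteq A\mac Y$. As $T_t$ is invertible and $\mac K_p$ spans $\R^r$, the matrix $A$ is invertible. Then $Z:=A^{-1}T_t$ maps $\mac K_p$ into $\mac Y\subseteq\Delta^r$.

It remains to bound $W^*Z-W^\#T_t=DZ$. We know that $\|DZx\|\le2\ve$ for all $x\in\mac K_p$. By~\eqref{eq:ball}, both $e/r$ and $v_j:=\frac er+\frac1r(e_j-\frac er)$ lie in $\mac K_p$. Since $e_j=rv_j-(r-1)\frac er$, we conclude that $\|DZe_j\|\le2\ve(2r-1)$.
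\end{proof}

\subsection{Proofs of Theorem~\ref{th:general} and Corollary~\ref{cor:BGS}}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Set $t=2r\ve/\sigma<1$ and $\mu=4r\ve/\sigma$, so that $\tau=r(t+\mu)=6r^2\ve/\sigma\le\delta_p/12$. Apply Lemma~\ref{lem:transfer} to the matrix $Z$ of Lemma~\ref{lem:contract}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:BGS}]
If $r=2$, then $q=1$ and no $\ve>0$ meets the hypothesis. Let $r\ge3$, so that $\delta_p=\min\{q^2-1,1\}$. We have
\[
\big(\min\{q,\sqrt2\}-1\big)^2=\big(\sqrt{1+\delta_p}-1\big)^2\le\delta_p
\qquad\text{and}\qquad q^2/p^2\le r .
\]
The hypothesis thus gives $\theta:=72r^2\ve/\sigma\le\delta_p\le1$. By Theorem~\ref{th:general}, the error is at most $\omega\theta/\sqrt{\delta_p}\le\|W^\#\|\sqrt{\theta/\delta_p}$. Finally, $\sqrt{72}<9$ and $r^2\le r^{7/2}p^2/q^2$.
\end{proof}

\begin{remark}[The exponent of $\ve$ is optimal]
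Let $X=WH^\top$, where $W$ has rank $r$ and $H$ is row stochastic and $p$-SSC, and let $v\in\R^m$ be a unit vector. For small $\ve$, Assumption~\ref{ass} holds for this $X$ with either of the ground truths $W^\#=W\pm\ve ve^\top$. The centroids of their columns are $2\ve$ apart, so any estimate has error at least $\ve$ for one of them.
\end{remark}

\section{Conclusion}

The robustness of min-vol NMF under the $p$-SSC splits into two independent statements. A map sending $\mac K_p$ into the simplex with almost no loss of volume is close to a permutation (Lemma~\ref{lem:perm}), and bounded noise can be traded for a small contraction (Lemma~\ref{lem:contract}). Together they give both theorems of~\cite{BGS}, and an error linear in the noise for every admissible $p$.

\paragraph{Further research}
We have not determined the best dependence on $r$ and $\delta_p$. In particular, it would be useful to have one bound that interpolates between the factor $r$ at $p=1$ and the factor $r^2$ of Theorem~\ref{th:general}.

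{\small
\begin{thebibliography}{9}

\bibitem{BGS}
G.~Barbarino, N.~Gillis, S.~Saha:
Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition.
arXiv:2511.04291 (2025).

\bibitem{Chen}
Y.~Chen, S.~He, Y.~Yang, F.~Liang:
Learning topic models: identifiability and finite-sample analysis.
arXiv:2110.04232 (2021).

\bibitem{Fu}
X.~Fu, W.-K.~Ma, K.~Huang, N.\,D.~Sidiropoulos:
Blind separation of quasi-stationary sources: exploiting convex geometry in covariance domain.
IEEE Trans. Signal Process. 63(9), 2306--2320 (2015).

\bibitem{Li}
J.~Li, Y.~Guo, Z.~Zeng:
Scalable minimum-volume simplex estimation with non-asymptotic analysis.
arXiv:2609.25576 (2026).

\bibitem{Lin}
C.-H.~Lin, W.-K.~Ma, W.-C.~Li, C.-Y.~Chi, A.~Ambikapathi:
Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: the no-pure-pixel case.
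IEEE Trans. Geosci. Remote Sens. 53(10), 5530--5546 (2015).

\bibitem{Rad}
H.~R{\aa}dstr\"om:
An embedding theorem for spaces of convex sets.
Proc. Amer. Math. Soc. 3, 165--169 (1952).

\bibitem{SBG}
S.~Saha, G.~Barbarino, N.~Gillis:
Identifiability of nonnegative Tucker decompositions, Part~I: Theory.
Preprint (2025).

\end{thebibliography}
}

\appendix

\section{Prerequisites}\label{app}

\begin{lemma}\label{lem:standard}\leavevmode
\begin{enumerate}
\item[(a)] If $U,V\in\R^{m\times r}$ and $U$ has rank $r$, then $\det(U^\dagger V)^2\le\vol(V)/\vol(U)$.
\item[(b)] If $G\in\R^{r\times r}$ and $r\|G\|_{1,2}\le\tau\le1$, then $|\det(I+G)|\ge1-\tau$.
\item[(c)] \textup{(Cancellation law~\cite{Rad})} Let $\mac U,\mac V,\mac L\subseteq\R^r$ be nonempty and compact, with $\mac L$ convex. If $\mac U+\mac V\subseteq\mac L+\mac V$, then $\mac U\subseteq\mac L$.
\end{enumerate}
\end{lemma}

\begin{proof}
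(a) The matrix $P=UU^\dagger$ is an orthogonal projector, so $0\preceq V^\top PV\preceq V^\top V$. Taking determinants gives $\vol(U)\det(U^\dagger V)^2=\vol(PV)\le\vol(V)$.

(b) By the Schur decomposition, the eigenvalues of $G$ satisfy $\sum_i|\lambda_i|^2\le\|G\|_F^2$. Hence $\sum_i|\lambda_i|\le\sqrt r\,\|G\|_F\le\tau$, and $|\det(I+G)|\ge\prod_i(1-|\lambda_i|)\ge1-\tau$.

(c) If $u\in\mac U\setminus\mac L$, there is a vector $c$ with $c^\top u>\max_{\ell\in\mac L}c^\top\ell$. Choose $v\in\mac V$ maximizing $c^\top v$. Then $u+v\notin\mac L+\mac V$, a contradiction.
\end{proof}

\end{document}
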